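# Group Testing with Counted Defectives: optimal two-stage algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The defectives among $N$ items have to be identified, without error, in two stages of pooled tests. When each item is defective independently with a small probability $p$, Mézard and Toninelli showed that asymptotically at least $Np|\log p|/(\log 2)^2$ tests are needed on average. We ask whether this constant survives when the defectives have been counted. Let $p\to0$ with $p=N^{-\beta+o(1)}$ and $\beta\in[0,1)$. For a uniformly random set of exactly $Np$ defectives we find the sharp constant. It equals $1/(\log 2)^2$ for $\beta\le1/3$, then decreases, and meets the entropy bound $1/\log2$ at $\beta=1/(1+2\log2)$. If the second stage may only test single items, the two transitions move to $\beta=1/2$ and $\beta=1/(2\log 2)$. For independent defectives we also find the sharp constant when $s=N^{\sigma+o(1)}\ge1$ tests, with $0\le\sigma<1-\beta$, may count the defectives in arbitrary pools. The lower bounds hold for all pool designs. The upper bounds use random pools and place no limit on computation.

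**Index Terms:** Group testing, two-stage algorithms, zero error, quantitative tests.

## I. Introduction

In *Group Testing* one looks for an unknown set of *defective* items by choosing subsets, called *pools*, and asking of each whether it contains a defective. The problem goes back to Dorfman's scheme for blood screening [1]. Its applications in biology and communication are reviewed in [2], [3]. We consider perfect tests and *exact* algorithms, which never return a wrong answer, and we minimize the mean number of tests.

Two classifications will matter. The first concerns adaptivity. A *two-stage* algorithm makes one batch of parallel tests and then a second batch, chosen in view of the answers. It is called *trivial* if the second batch consists of tests of single items. The second concerns the law of the defective set. In the *Bernoulli scheme* each of the $N$ items is defective independently with probability $p$. In the *fixed-number scheme* the defective set is uniform among the sets of a known size $k=Np$. These are the canonical and microcanonical ensembles of the problem. When a small probability of error is allowed, results are routinely carried from one to the other [3, Appendix to Ch. 1].

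Exact two-stage algorithms are well understood in the Bernoulli scheme. Berger and Levenshtein [4] found the order of their cost. Mézard and Toninelli [5] found the constant, which exceeds the entropy bound by the factor $1/\log2$. In that scheme every item left undetermined by the first stage needs a test of its own, so trivial algorithms are optimal.

Counting the defectives supplies only $O(\log N)$ bits, a negligible part of the entropy, but it removes the reason for testing undetermined items one by one. We therefore ask: *does the constant of [5] survive when the defectives have been counted, and if it does, how many counts does it take to lower it?* The next section gives our answers.

## II. Notation and results

A configuration is a set $X\subseteq\{1,\dots,N\}$ of defectives, and $\mu_p$ is the Bernoulli product measure. An *OR test* on a pool $P$ tells whether $P$ meets $X$. A *counting test* returns $|P\cap X|$. An algorithm is exact on a class of configurations if distinct members of the class produce distinct answers. Logarithms are natural.

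We study three optimal mean numbers of tests over two-stage algorithms.

(i) $T^{\rm fix}(N,k)$ refers to the fixed-number scheme. Only OR tests are allowed, and the algorithm must be exact on the sets of size $k$. Here we put $p:=k/N$.

(ii) $T^{\rm triv}(N,k)$ is the same minimum restricted to trivial algorithms.

(iii) $T_s(N,p)$ refers to the Bernoulli scheme, with exactness on all sets. In each run at most $s$ tests are counting tests, in either stage and on any pools. The others are OR tests.

The symbol $\lim_{N\to\infty|\beta}$ denotes the limit along any sequence with $p\to0$ and $p=N^{-\beta+o(1)}$. We set

$$\overline M:=\frac{Np|\log p|}{(\log2)^2},\qquad \Phi(x):=\max\{\log2,\ \min\{1,x\}\}.$$

A positive number divided by $\beta=0$ is read as $+\infty$. The entropy bound is $(\log 2+o(1))\overline M$.

**Theorem 1.** *For $\beta\in[0,1)$,*

$$\lim_{N\to\infty|\beta}\frac{T^{\rm fix}(N,k)}{\overline M}=\Phi\Big(\frac{1-\beta}{2\beta}\Big).$$

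**Theorem 2.** *For $\beta\in[0,1)$,*

$$\lim_{N\to\infty|\beta}\frac{T^{\rm triv}(N,k)}{\overline M}=\Phi\Big(\frac{1}{2\beta}\Big).$$

**Theorem 3.** *For $\beta\in[0,1)$ and $s=N^{\sigma+o(1)}\ge1$ with $0\le\sigma<1-\beta$,*

$$\lim_{N\to\infty|\beta}\frac{T_s(N,p)}{\overline M}=\Phi\Big(\frac{1-\beta-\sigma}{2\beta}\Big).$$

The quantity studied in [5] is $T_0(N,p)$. It is proved there that $T_0\ge(1-o(1))\overline M$, with equality for $\beta<1/2$. Equality for $1/2\le\beta<1$ follows from the analysis of constant-column designs in [6], recalled in (7) below. In units of $\overline M$ the limits compare as follows, with $\beta_1=1/(1+2\log2)\approx0.419$ and $\beta_2=1/(2\log2)\approx0.721$.

| $\beta$ | $T_0$ | $T^{\rm triv}$ | $T^{\rm fix}$ and $T_1$ |
|---|---|---|---|
| $[0,1/3]$ | $1$ | $1$ | $1$ |
| $[1/3,\beta_1]$ | $1$ | $1$ | $(1-\beta)/(2\beta)$ |
| $[\beta_1,1/2]$ | $1$ | $1$ | $\log2$ |
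| $[1/2,\beta_2]$ | $1$ | $1/(2\beta)$ | $\log2$ |
| $[\beta_2,1)$ | $1$ | $\log2$ | $\log2$ |

Thus the two ensembles have the same constant if and only if $\beta\le1/3$. In the fixed-number scheme, trivial algorithms are asymptotically suboptimal exactly for $1/3<\beta<\beta_2$. By Theorem 3, up to factors $N^{o(1)}$, counting tests start to lower the constant at $s=Np^3$ and bring it to the entropy bound at $s=Np^{1+2\log2}$.

For $T^{\rm fix}$ we know of no earlier lower bound better than the entropy bound. Several neighbouring problems have been solved. Damaschke and Sheikh Muhammad [7] reach the entropy bound in two stages when $k$ grows slowly enough, and with no error in four stages when $k=o(N)$. Scarlett [8] reaches it in two stages with a vanishing probability of error. For one stage, vanishing error and $0<\beta<1$, Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [9], [10] found the threshold $\max\{\log2,(1-\beta)/\beta\}\,\overline M$.

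We next describe algorithms that attain our limits. Given $a>0$, let

$$L:=\lceil a|\log p|/\log2\rceil,\qquad Q:=\lceil Np/\log2\rceil.$$

The *layered design* has $L$ layers of $Q$ pools each, so $LQ\sim a\overline M$. Every item is placed in one uniformly chosen pool of every layer, independently. This is a variant of the regular-Poisson design of [5].

Suppose that $|X|$ is known after the first stage. Let $\mathcal X$ be the family of sets of that size which agree with the answers. We use one of two second stages.

- *Individual:* test singly every item that belongs to some member of $\mathcal X$.
- *Pooled:* choose $\hat X\in\mathcal X$ and let $D^*:=\max_{X'\in\mathcal X}|X'\setminus\hat X|$. Test the items of $\hat X$ singly. On the other items use a smallest family of OR tests that identifies every set of at most $D^*$ defectives.

Both are exact and use at most $N$ tests. We do not claim that they can be computed in polynomial time.

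**Theorem 4.** *Let $\beta\in[0,1)$, and let $X$ be any set with $\big||X|-Np\big|\le(Np)^{2/3}$. Averaged over the layered design, the second stage has at most $(1+o(1))Np$ tests, uniformly in $X$, in each of the following cases:*

*(a) it is individual and $a>\Phi(1/(2\beta))$;*

*(b) it is pooled and $a>\max\{\log2,(1-\beta)/(2\beta)\}$.*

The exponents have a simple heuristic explanation. A first stage of $a\overline M$ tests leaves about $u=Np^a$ items on which the OR answers say nothing, and about $d=pu$ of these are defective. With no count they cost $u$ further tests. With $s$ counts they cost about $\min\{u,d^2/s\}$. This is at most $Np$ when $a\ge\min\{1,(1-\beta-\sigma)/(2\beta)\}$. The main difficulty is to prove the cost $\min\{u,d^2/s\}$ for arbitrary counting pools, with a second stage that is chosen after the counts are seen.

Section III proves the lower bounds. Section IV proves Theorem 4 and completes Theorems 1 and 2. Section V completes Theorem 3.

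## III. Lower bounds on $T^{\rm fix}$, $T^{\rm triv}$ and $T_s$

**Theorem 5.** *Under the assumptions of Theorems 1, 2 and 3, the lower limit of each of the three ratios is at least the stated value.*

We need some definitions. Let $U$ be a set of $u\ge2$ items, equipped with $\mu_p$ for some $0<p\le1/4$. Given pools $A_1,\dots,A_s\subseteq U$ with $s\ge1$, put

$$h(x):=(|x\cap A_1|,\dots,|x\cap A_s|),\qquad b:=s\log(u+1),\qquad d:=pu.$$

The map $h$ is additive over disjoint sets and takes at most $e^b$ values. Note that $b>1$.

A *fibre* is a nonempty family $\{x\subseteq U:h(x)=v\}$. A *cell* is a nonempty family

$$F=\{x\subseteq U:\ h(x)=v,\ x\cap S=\xi\},\tag{1}$$

that is, a fibre in which the values of the items of $S$ have been fixed. Its *cost* is $\Lambda(F):=-\log\mu_p(F)$.

Theorem 5 rests on four lemmas, which are proved in the subsections below.

**Lemma 1.** *Fix $0<a<a'<1$ and $\beta\in[0,1)$. Given at most $a\overline M$ pools, there is a random set $U$, defined jointly with $X\sim\mu_p$, with the following properties.*

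*(a) Every pool that meets $U$ also meets $X\setminus U$. Given $U$ and $X\setminus U$, the set $X\cap U$ has law $\mu_p$ on $U$.*

*(b) $\mathbb E|U|\ge Np^{a'}$ for large $N$.*

*(c) If $\beta(1+a')<1$, then $|U|\ge Np^{a'}$ with probability $1-o(1)$.*

*The estimates are uniform in the pools.*

**Lemma 2.** *Let $F$ be a cell and $r\ge1$ an integer with $\Lambda(F)+4rb\le d/256$. There is a set $G\subseteq U$ with $|G|\ge7u/8$ such that, whenever $\zeta\subseteq C\subseteq G$ and $|C|\le r$,*

$$\mu_p(X\cap C=\zeta\mid F)\ge u^{-2|C|}.$$

**Lemma 3.** *Assume $d\ge2^{13}b\log u$, and let $F$ be a fibre with $\Lambda(F)\le d/1024$. If $m$ parallel OR tests give distinct answers on all members of $F$, then*

$$m\ge\min\Big\{\frac u8,\ \frac{d^2}{2^{25}\,b\log^2u}\Big\}.$$

**Lemma 4.** *Let $N'=N-k$ and $p'=(1-k^{-1/3})k/N$. In the limit $N\to\infty|\beta$ with $\beta<1$, an exact two-stage algorithm for the fixed-number scheme with mean cost $T$ yields one for the Bernoulli scheme $(N',p')$ with mean cost at most $T+1+o(1)$. Its only counting test is a first-stage count of all the items. It is trivial if the original algorithm is trivial.*

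When the only count is the total, Lemma 3 is a weak form of the classical $\Omega(\min\{u,d^2\})$ bound for superimposed codes, due to Bassalygo (see [11], [2]). The lemma extends that bound to the fibres of arbitrary counts.

*Proof of Theorem 5.* We begin with $T_s$. If each count is written with $\lceil\log_2(N+1)\rceil$ bits, the answers of an exact algorithm form a prefix code for $X$. Since $s\log N=o(Np)$, the entropy bound gives

$$T_s(N,p)\ge(\log2-o(1))\overline M.\tag{2}$$

Now fix $0<a<a'<\min\{1,(1-\beta-\sigma)/(2\beta)\}$. Consider an exact algorithm with at most $a\overline M$ OR tests in its first stage. We show that the mean size of its second stage, divided by $\overline M$, tends to infinity.

Apply Lemma 1 to the first-stage OR pools. Since $\beta(1+a')<1$, with probability $1-o(1)$ the set $U$ has at least $u:=\lfloor Np^{a'}\rfloor$ items. In that case keep only its first $u$ items, which preserves property (a), and condition on $U$ and $X\setminus U$. We have

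$$d=N^{1-\beta-a'\beta+o(1)},\qquad b=N^{\sigma+o(1)},\qquad 1-\beta-a'\beta>\frac{1-\beta+\sigma}{2}>\sigma.\tag{3}$$

The first-stage OR answers do not depend on $X\cap U$. The first-stage counts divide the subsets of $U$ into at most $e^b$ classes. With probability at least $1/2$, the class of $X\cap U$ has measure at least $e^{-b}/2$.

The algorithm uses the same second stage throughout this class. The counting tests of that stage divide the class into at most $e^b$ fibres of the map $h$ formed by the counts of both stages. One of these fibres has cost at most $2b+\log2$, and the second-stage OR pools, restricted to $U$, must separate its members.

By (3), Lemma 3 applies for large $N$. Both terms of its minimum are much larger than $\overline M$: the first because $a'<1$, and the second by (3). Hence $T_s\ge a\overline M$ for large $N$. Together with (2) this proves the bound for $T_s$.

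The bound for $T^{\rm fix}$ follows from the case $s=1$ and Lemma 4, since $N'p'|\log p'|\sim Np|\log p|$. In particular $T^{\rm triv}\ge T^{\rm fix}\ge(\log2-o(1))\overline M$.

For the remaining bound on $T^{\rm triv}$, Lemma 4 lets us consider a trivial algorithm in the Bernoulli scheme whose only count is the total. Fix $0<a<a'<\min\{1,1/(2\beta)\}$, suppose that the first stage has at most $a\overline M$ OR tests, and take $U$ from Lemma 1.

All subsets of $U$ of a given size produce the same first-stage answers. If $0<|X\cap U|<|U|$, the second stage must therefore test all but one of the items of $U$. Otherwise it would confuse two such subsets that differ by exchanging two untested items. Since $(1-p)^y\le1/(1+py)$ and $yp^y\le1$, the conditional mean size of the second stage given $U$ is at least $f(|U|)-2$, where

$$f(y):=\frac{py^2}{1+py}.$$

The function $f$ is increasing and convex. By Jensen's inequality and Lemma 1(b), the mean size of the second stage is at least

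$$\tfrac12\min\{Np^{a'},\ N^2p^{1+2a'}\}-2.$$

This is much larger than $\overline M$, because $a'<1$ and $2a'\beta<1$. ∎

### A. Proof of Lemma 1

The estimate of the mean is the FKG argument of [5]. High-probability statements of the same kind appear in [10] and [12]. We obtain ours from a variance bound.

Choose $\eta\in(0,1)$ and $a''$ with $a/(1-\eta)<a''<a'$. Let $W$ contain each item independently with probability $\eta$, independently of $X$. Then $Y:=X\setminus W$ is a Bernoulli set of density $p_1:=(1-\eta)p$. Define

$$U:=\{i\in W:\text{ every pool containing } i\text{ meets }Y\}.$$

The set $U$ is determined by $(W,Y)$, and given this pair $X\cap W$ has law $\mu_p$ on $W$. This proves (a).

Call a pool *small* if it has at most $K_0:=p^{-1}\log^2N$ items. With probability $1-o(1/N)$ all the other pools meet $Y$. The small pools have total size $O(N\log^3N)$. Hence the set $V$ of items lying in at most $L_0:=\log^4N$ small pools has size $(1-o(1))N$.

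Replace each small pool by its intersection with $V$, and drop the empty ones. Let $Z$ be the number of items of $V$ all of whose small pools meet $Y$. The FKG inequality [13] and Jensen's inequality give

$$\mathbb EZ\ge\sum_{i\in V}\prod_{P\ni i}\big(1-(1-p_1)^{|P|}\big)\ge|V|\exp\Big(\frac1{|V|}\sum_P|P|\log\big(1-(1-p_1)^{|P|}\big)\Big),$$

where $P$ runs over the small pools. Since $\log z\,\log(1-z)\le(\log2)^2$ on $(0,1)$, each term of the last sum is at least $-(\log2)^2/p_1$. Therefore, for large $N$,

$$\mathbb EZ\ge Np^{a''}.\tag{4}$$

Given $Y$, the items outside $Y$ belong to $W$ independently, each with probability at least $\eta$. If $Y$ meets every pool that is not small, $|U|$ therefore dominates a binomial variable with parameters $(Z-|Y|)_+$ and $\eta$. As $\mathbb E|Y|\le Np=o(\mathbb EZ)$, (4) gives (b).

For (c) it is enough to show that $Z/\mathbb EZ\to1$ in probability. Put $\nabla_j:=Z(Y\cup\{j\})-Z(Y\setminus\{j\})$. Then $0\le\nabla_j\le L_0K_0$, and $\nabla_j$ is independent of the event $j\in Y$.

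An item counted by $Z$ is lost on removing $j$ only if $j$ is the sole member of $Y$ in one of that item's small pools. Hence $\sum_{j\in Y}\nabla_j\le L_0Z$. The Efron–Stein inequality [14] now gives

$$\operatorname{Var}Z\le p_1\sum_j\mathbb E\nabla_j^2\le L_0K_0\,\mathbb E\sum_{j\in Y}\nabla_j\le L_0^2K_0\,\mathbb EZ.$$

So $\operatorname{Var}Z/(\mathbb EZ)^2\le(\log N)^{10}/(Np^{1+a''})$, which tends to zero when $\beta(1+a')<1$. ∎

### B. Proof of Lemma 2

Let $X$ have law $\nu:=\mu_p(\cdot\mid F)$. For $i\in V\subseteq U$ define the random variable

$$\rho_{i,V}:=\nu\big(i\in X\mid h(X\cap V)\big).$$

By (1), $\nu$ is a product measure conditioned on the value of the additive map $h$. Consequently, if $W_1,\dots,W_\ell$ are disjoint and we condition on all the values $h(X\cap W_j)$, the sets $X\cap W_j$ become independent, and the law of each depends only on its own value of $h$. In particular, if the sets $W_c\ni c$, $c\in C$, are disjoint, then

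$$\nu(X\cap C=\zeta)=\mathbb E\prod_{c\in\zeta}\rho_{c,W_c}\prod_{c\in C\setminus\zeta}(1-\rho_{c,W_c}).\tag{5}$$

We first show that most of the $\rho$'s are comparable to $p$. We use the standard fact that the relative entropy $\mathrm{KL}$ with respect to a product measure is superadditive over disjoint sets of coordinates. Write $\nu_V$ and $\mu_V$ for the marginals of $\nu$ and $\mu_p$ on $V$. Superadditivity, applied to $\nu_V$ conditioned on $h(X\cap V)$, gives

$$\sum_{i\in V}\mathbb E\,\mathrm{KL}(\rho_{i,V}\|p)\le\mathrm{KL}(\nu_V\|\mu_V)+H(h(X\cap V))\le\mathrm{KL}(\nu_V\|\mu_V)+b.$$

Here $H$ is Shannon entropy, and the left side compares Bernoulli laws.

Partition $U$ into $4r$ colour classes $V_1,\dots,V_{4r}$. Summing over the classes and using superadditivity again, we obtain

$$\sum_j\sum_{i\in V_j}\mathbb E\,\mathrm{KL}(\rho_{i,V_j}\|p)\le\mathrm{KL}(\nu\|\mu_p)+4rb=\Lambda(F)+4rb\le\frac d{256}.\tag{6}$$

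For any item $i$ and any colour $j$, call the pair $(i,j)$ *flexible* if $p/2\le\rho_{i,V_j\cup\{i\}}\le2p$, and *rigid* otherwise. Since $\mathrm{KL}(\rho\|p)\ge\rho\log(\rho/p)-\rho+p$, a rigid pair has relative entropy at least $p/8$.

Colour the items uniformly and independently. For every $j$, the set $V_j\cup\{i\}$ then has the same law as the class containing $i$. By (6), the mean fraction of rigid pairs is at most $1/32$. Fix a colouring for which this bound holds. With $\nu$-probability at least $1/2$, the fraction of rigid pairs is at most $1/16$. In that event the set

$$G(X):=\{i:\ (i,j)\text{ is flexible for at least }2r\text{ colours }j\}$$

has at least $7u/8$ items.

Call a nonempty set $C$ *bad* if $\nu(X\cap C=\zeta)<u^{-2|C|}$ for some $\zeta\subseteq C$. An *assignment* for $C$ is a choice of distinct colours $j_c$, $c\in C$, none of which is the colour of an item of $C$. The sets $W_c=V_{j_c}\cup\{c\}$ are then disjoint. Call the assignment flexible if all the pairs $(c,j_c)$ are flexible. In that event every factor in (5) is at least $p/2$. So a given assignment for a bad set of size $\ell$ is flexible with probability at most $(2/(pu^2))^\ell$.

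There are at most $(4ru)^\ell$ ways to choose a set of size $\ell$ together with an assignment. The probability that some bad set has a flexible assignment is thus at most

$$\sum_{\ell\ge1}(8r/d)^\ell\le\sum_{\ell\ge1}128^{-\ell}<\frac12.$$

Hence there is $x\in F$ for which $|G(x)|\ge7u/8$ and no bad set has a flexible assignment. Take $G:=G(x)$. Every $C\subseteq G$ with $|C|\le r$ has a flexible assignment. Indeed, when its colours are chosen one at a time, at most $2r-1$ colours are excluded at each step. So no such $C$ is bad. ∎

### C. Proof of Lemma 3

We will construct a set $E$ on which more than $e^b$ patterns can be hidden from the OR tests. Two of these patterns must have the same counts. Put

$$\kappa:=\frac d{1024},\qquad\theta:=2\log u,\qquad t:=\lceil3b\rceil,\qquad r:=\Big\lfloor\frac{\kappa}{4b\theta}\Big\rfloor.$$

The assumptions give $r\ge1$, $4rb\le\kappa$, $tr\theta\le\kappa$ and $(3/2)^t>e^b$. Moreover

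$$\frac{r\kappa}{\theta}\ge\frac{\kappa^2}{8b\theta^2}=\frac{d^2}{2^{25}b\log^2u}.$$

It is therefore enough to derive a contradiction from $m\le u/8$ and $m\le r\kappa/\theta$.

In the rest of this proof, "pool" means one of the $m$ OR pools. For a cell $F'\subseteq F$ described by $(S,\xi)$ as in (1), call a pool *hit* if it meets $\xi$. Let $w(F')$ be the number of hit pools.

For $n=0,\dots,t$ we construct a set $E$ of $n$ items and a collection of at least $(3/2)^n$ cells $F'\subseteq F$ such that:

1. each cell has $E\subseteq S$, and the patterns $\xi\cap E$ of the cells are distinct;
2. in each cell, every pool that meets $E$ also meets $\xi\setminus E$;
3. $\Lambda(F')\le\kappa+nr\theta+w(F')\theta/r$.

For $n=0$ take $F$ itself. Property 3 implies $\Lambda(F')\le3\kappa$, so Lemma 2 applies to every cell that satisfies it. The resulting set $G$ is disjoint from $S$, because its items can take both values. Fixing the values of any $\ell\le r$ items of $G$ raises the cost by at most $\ell\theta$.

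To pass from $n$ to $n+1$, we first prepare each cell separately. If some item of its set $G$ lies in at least $r$ pools that are not hit, fix that item to be defective. The cost grows by at most $\theta$ and $w$ grows by at least $r$, so properties 1–3 persist. Apply Lemma 2 to the new cell and repeat. Since $w\le m$, the process stops. Every item of the current $G$ then lies in at most $r-1$ pools that are not hit.

Call $e\in G$ *good* for the cell if no pool meets $G$ exactly in $\{e\}$. At least $7u/8-m\ge3u/4$ items are good. By averaging, some item $e$ is good for at least three quarters of the cells. Discard the other cells.

In each remaining cell, pick an item of $G\setminus\{e\}$ from every pool that contains $e$ and is not hit. Fix these items, at most $r-1$ in number, to be defective. Then fix $e$ to each of its two values. This gives two new cells, and the cost of each has grown by at most $r\theta$.

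Add $e$ to $E$. The number of cells has grown by a factor of at least $3/2$, and properties 1 and 3 hold. For property 2, a pool that was already hit meets the old $\xi\setminus E$, by the old property 2, and this set does not contain $e$. Every other pool that meets the new $E$ contains $e$, and so contains one of the items just picked. This completes the induction.

At $n=t$ there are more than $e^b$ cells. Two of their patterns $\tau\ne\tau'$ on $E$ therefore satisfy $h(\tau)=h(\tau')$. Take $x$ in the cell with pattern $\tau$, and let $x':=(x\setminus E)\cup\tau'$. By additivity $x'\in F$. By property 2, $x$ and $x'$ give the same answer on every pool. Since $x\ne x'$, this is a contradiction. ∎

### D. Proof of Lemma 4

Add $k$ fictitious items to the $N'$ real ones, and relabel all $N$ items by a uniformly random permutation. Perform the first stage of the given algorithm on the real items, and count their defectives. Let the count be $k'$.

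If $k'\le k$, declare the first $k-k'$ fictitious items defective and the others not. The answers to the original pools can then be computed, and the second stage is simulated in the same way. After relabelling, the enlarged defective set is uniform among the sets of size $k$, so the mean cost is at most $T+1$.

If $k'>k$, test every item singly. By the Chernoff bound this has probability $e^{-\Omega(k^{1/3})}$, so these tests add $o(1)$ to the mean. Finally, fix a permutation whose mean cost is at most the average. ∎

## IV. Upper bounds on $T^{\rm fix}$ and $T^{\rm triv}$ via layered random pools

This section proves Theorem 4. We first draw its consequences for the fixed-number scheme.

*Proof of Theorems 1 and 2.* The lower bounds are in Theorem 5. Averaging Theorem 4 over $X$ shows that some realization of the layered design has mean total cost at most $(a+o(1))\overline M$. Case (a) gives Theorem 2. For Theorem 1, use case (a) with $a>1$ when $\beta\le1/3$, and case (b) when $\beta>1/3$. ∎

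Fix $X$ as in Theorem 4 and write $k=|X|$. From now on all probabilities refer to the design. Since $k/Q\to\log2$, the mean number of positive pools in a layer is $(1/2+o(1))Q$. By the bounded differences inequality [14], there is $\pi=1/2+o(1)$ such that the event

$$\mathcal B:=\{\text{every layer has at most }\pi Q\text{ positive pools}\}$$

has probability $1-o(1/N)$.

As in [5], let $\mathcal U_0$ be the set of *undetermined zeros*, the items outside $X$ all of whose pools are positive. On $\mathcal B$ we have

$$\mathbb E\big[\,|\mathcal U_0|\ \big|\ \text{placements of the items of }X\,\big]\le N\pi^L\le Np^{a-o(1)}.\tag{7}$$

For a nonempty $R\subseteq X$, call a pool *private* to $R$ if it meets $R$ but not $X\setminus R$. Given $\gamma\in(0,1/2)$, call $R$ *weak* if it has fewer than $\gamma|R|L$ private pools. This property depends only on the placements of the items of $X$.

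The next two lemmas adapt the method of [9], which excludes distant solutions by a first moment and nearby ones by expansion. Here the solution need not be unique, and the exceptional probability has to be $o(1/N)$.

**Lemma 5.** *Fix $\beta\in(0,1)$, $a>\log2$ and $\gamma\in(0,1/2)$. With probability $1-o(1/N)$, the set $X\setminus X'$ is weak for every $X'\in\mathcal X$ other than $X$.*

**Lemma 6.** *For every $\varepsilon\in(0,a)$ there is $\gamma\in(0,1/2)$ such that, for large $N$ and every nonempty $R\subseteq X$,*

$$\mathbb P(\mathcal B\text{ holds and }R\text{ is weak})\le p^{(a-\varepsilon)|R|}.$$

*Proof of Theorem 4.* (a) Every member of $\mathcal X$ is contained in $X\cup\mathcal U_0$, so for $a>1$ the claim follows from (7).

Otherwise we have $a>\log2$ and $2a\beta>1$. Take a small $\varepsilon$, and $\gamma$ from Lemma 6. The probability that $\mathcal B$ holds and a weak set exists is at most

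$$\min\Big\{1,\sum_{\ell\ge1}(kp^{a-\varepsilon})^\ell\Big\}\le2kp^{a-\varepsilon}.$$

By Lemma 5, outside an event of probability $o(1/N)$, the absence of weak sets implies $\mathcal X=\{X\}$. Using (7), the mean size of the second stage is at most

$$k+2kp^{a-\varepsilon}\cdot Np^{a-o(1)}+o(1).$$

This is $(1+o(1))Np$ once $(2a-\varepsilon)\beta>1$.

(b) Here $\beta>0$. Choose $\varepsilon>0$ with $(2a-4\varepsilon)\beta>1-\beta$, take $\gamma$ from Lemma 6, and put

$$D:=Np^{1+a-2\varepsilon}+\log N.$$

The probability that $\mathcal B$ holds and some weak set has size at least $D$ is at most

$$\sum_{\ell\ge D}\Big(\frac{ek}{\ell}\,p^{a-\varepsilon}\Big)^\ell\le\sum_{\ell\ge\log N}(3p^\varepsilon)^\ell=o(1/N).$$

By Lemma 5, with probability $1-o(1/N)$ every $X'\in\mathcal X$ satisfies $|X'\setminus X|=|X\setminus X'|\le D$. In that event $D^*\le2D$.

It is classical that $O(D^2\log N)$ parallel OR tests suffice to identify every set of at most $2D$ defectives among $N$ items [2]. The mean size of the second stage is therefore at most $k+O(D^2\log N)+o(1)$. By the choice of $\varepsilon$, we have $D^2\log N=o(Np)$. ∎

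*Proof of Lemma 5.* Choose $\delta>0$ with $1+2\delta<a/\log2$ and $\beta(1+\delta)<1$. Consider a set $X'$ of size $k$, and let $\ell:=|X\setminus X'|\ge1$.

Suppose first that $\ell\ge kp^\delta$, so that $\ell\ge N^{\Omega(1)}$. In one layer, replace the sizes of $X\cap X'$, $X\setminus X'$ and $X'\setminus X$ by independent Poisson variables with means $k-\ell$, $\ell$ and $\ell$. The pools become independent, and each distinguishes $X$ from $X'$ with probability

$$2e^{-k/Q}(1-e^{-\ell/Q})=(1+o(1))(1-2^{-\ell/k}),$$

uniformly in $\ell\le k$. The probability that none of them does is $2^{-(1+o(1))Q\ell/k}=e^{-(1+o(1))\ell}$.

For large $k$, the three Poisson variables all equal their means with probability at least $k^{-2}$. Returning to the original layer thus costs a factor of at most $k^2=e^{o(\ell)}$. The layers are independent, so

$$\mathbb P(X'\in\mathcal X)\le e^{-(1-o(1))\ell L}=p^{(a/\log2-o(1))\ell}.$$

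The number of sets $X'$ with this value of $\ell$ is at most $(e^2kN/\ell^2)^\ell\le p^{-(1+2\delta+o(1))\ell}$. Summing over $\ell\ge kp^\delta$ gives $o(1/N)$.

Suppose now that $\ell<kp^\delta$. Condition on the placements of the items of $X$, and assume that $R=X\setminus X'$ is not weak. If $X'\in\mathcal X$, then $X'\setminus X$ meets every pool private to $R$. So at least $\gamma\ell L$ of the $\ell L$ placements of its items fall in such pools.

A layer has at most $\ell$ pools private to $R$. Each placement therefore falls in one of them with probability at most $\ell/Q\le p^\delta$, independently of the others. Hence

$$\mathbb P(X'\in\mathcal X,\ R\text{ not weak})\le2^{\ell L}p^{\delta\gamma\ell L}=e^{-\Omega(\ell\log^2N)}.$$

There are at most $N^{2\ell}$ choices of $X'$, and the sum over $\ell\ge1$ is again $o(1/N)$. ∎

*Proof of Lemma 6.* Let $\ell=|R|$. Place the items of $X\setminus R$ first, and then make the $\ell L$ placements of the items of $R$ one at a time. Call a placement a *collision* if its pool already contains an item of $X$. The number of pools private to $R$ equals the number of these placements that are not collisions.

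On $\mathcal B$, every placement is made while at most $\pi Q$ pools of its layer are occupied. So for any $j$ prescribed placements, the probability that $\mathcal B$ holds and all of them are collisions is at most $\pi^j$.

Let $H(\gamma)$ denote the binary entropy in nats. There are at most $e^{H(\gamma)\ell L}$ sets of fewer than $\gamma\ell L$ placements. Therefore

$$\mathbb P(\mathcal B\text{ holds and }R\text{ is weak})\le\big(e^{H(\gamma)}\pi^{1-\gamma}\big)^{\ell L}.$$

Since $\pi\to1/2$ and $2^{-L}\le p^a$, the right side is at most $p^{(a-\varepsilon)\ell}$ for small $\gamma$ and large $N$. ∎

## V. Disjoint counting pools are optimal

The lower bound on $T_s$ allows counting pools that overlap arbitrarily or are chosen after the first stage. Neither freedom is needed to attain it.

*Proof of Theorem 3.* The lower bound is in Theorem 5. For the upper bound, divide the items into $s$ blocks of size $n\in\{\lfloor N/s\rfloor,\lceil N/s\rceil\}$. Then $p=n^{-\beta'+o(1)}$, where

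$$\beta'=\frac{\beta}{1-\sigma}<1,\qquad\frac{1-\beta'}{2\beta'}=\frac{1-\beta-\sigma}{2\beta}.$$

Fix $a>\Phi((1-\beta')/(2\beta'))$. In the first stage, count the defectives of each block and apply to that block the layered design with parameters $(n,p,a)$. In each block use the individual second stage if $a>1$, and the pooled one otherwise. The resulting algorithm is exact on all configurations.

The count of a block differs from $np$ by more than $(np)^{2/3}$ with probability $o(1/n)$, and its second stage never has more than $n$ tests. By Theorem 4, the mean cost of a block is at most $(a+o(1))\,np|\log p|/(\log2)^2$. Summing over the blocks and fixing a design that does at least as well as the average, we obtain

$$T_s(N,p)\le(a+o(1))\overline M.$$

Letting $a$ decrease to $\Phi((1-\beta-\sigma)/(2\beta))$ completes the proof. ∎
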